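# HOW DOES PSEUDO-LABELING REACH THE BAYES CLASSIFIER? AN ENTROPY POWER PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pseudo-labeling trains a student network on a teacher's predictions. Existing guarantees of optimal accuracy either restrict the student to a simple model or require well-separated classes. In this paper, we show that neither restriction is necessary. We study pseudo-labeling with input noise and sharpening, where the teacher and the student are arbitrary functions. For every mixture of unit-covariance Gaussians, however much the components overlap, one sharpening temperature makes the procedure a descent method for the deficit in the entropy power inequality. Up to relabeling, the Bayes posterior is then the unique global minimizer, and the iterates converge to it geometrically from a neighborhood of dimension-free size. For two symmetric classes, they converge after label smoothing from every teacher with a nonzero edge. We also prove that ReLU networks minimizing the empirical objective approach the Bayes error with a number of labels independent of the dimension $d$, while supervised learning needs $\Omega(d)$ labels.

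## 1 INTRODUCTION

Many successful semi-supervised methods rely on *pseudo-labeling* (Lee, 2013). A teacher labels the unlabeled data, a student is fitted to these labels, and the student becomes the next teacher. In practice the student sees perturbed inputs, and its predictions are sharpened and corrected for class frequencies before they are reused (Berthelot et al., 2019; Xie et al., 2020; Caron et al., 2021).

Frei et al. (2022) proved that self-training reaches the Bayes-optimal classifier of a symmetric mixture when the student is linear. Kou et al. (2023) sought an explanation for neural networks, where the teacher may have any structure and the student may be more complex than the teacher. They analyzed a two-layer CNN on a signal-noise model with zero Bayes error. This leaves a basic question open:

*Can pseudo-labeling reach the Bayes classifier when the student is unrestricted and the classes overlap?*

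The usual explanation of pseudo-labeling is that it moves the decision boundary into regions of low density. This suggests a negative answer. When the classes have unequal weights, the Bayes boundary is generally not at the minimum of the density. When they overlap strongly, there is no density valley at all.

We show that the answer is positive, for a different reason. Input noise of variance $\sigma^2$, combined with sharpening at temperature $1/(1+\sigma^2)$, penalizes each pseudo-class by its deficit in the entropy power inequality. This deficit vanishes only for Gaussians of unit covariance. The procedure therefore deconvolves the data, although it never fits a generative model.

Our contributions are as follows.

- We prove that the Bayes posterior is the unique minimizer of the pseudo-labeling objective among all measurable classifiers, and that the objective grows quadratically away from it. The number, weights and locations of the components are arbitrary.
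- We prove geometric convergence of the iteration, with constants independent of the dimension. Convergence is local for every mixture. For two symmetric classes, it holds from arbitrarily weak teachers of arbitrary structure.
- We derive finite-sample guarantees for deep ReLU networks followed by linear probing, and a separation from every supervised algorithm. We also show that the same principle governs random masking of non-Gaussian patches.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|f\|_r=(\mathbb E|f|^r)^{1/r}$, where the expectation is over the argument of $f$. For functions, $\langle f,g\rangle=\mathbb E[fg]$. We denote Shannon entropy by $H$, differential entropy by $\mathsf h$, mutual information by $I$, relative entropy by $\mathrm{KL}$, and total variation distance by $\mathrm{TV}$.

## 2 RELATED WORK

**Pseudo-labeling with linear students.** Oymak & Gulcu (2021) showed that self-training on a Gaussian mixture gives predictors correlated with the Bayes classifier. Kumar et al. (2020) and Frei et al. (2022) proved convergence to it from a sufficiently accurate linear teacher. In these works the model class already encodes the form of the answer.

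**Pseudo-labeling with neural networks.** Kou et al. (2023) and Oh et al. (2025) analyzed gradient descent for two-layer CNNs on patch data that can be classified perfectly. Wei et al. (2021) bounded the error of minimizers of a self-training objective for general networks, under expansion and separation assumptions. Their bounds contain the probability that augmentation crosses a class boundary, so they do not give vanishing excess risk under overlap.

**Information-theoretic clustering.** Our objective and iteration are those of the information bottleneck (Tishby et al., 1999), with the augmented input as the relevance variable. The closest earlier work is Strouse & Schwab (2019), who applied the bottleneck to Gaussian-smoothed data. They recovered the EM algorithm in a small-noise limit, after *replacing* each cluster distribution by a Gaussian. We show that, at the matched temperature, the objective itself forces the clusters to be Gaussian at every noise level. Dai et al. (2026) and Kittler et al. (2026) give latent-variable and information-theoretic interpretations of self-distillation. Mutual information maximization alone is known to fail for unrestricted classifiers (Ver Steeg et al., 2014).

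**Entropy inequalities.** The link between the entropy power and logarithmic Sobolev inequalities goes back to Stam (1959). We use the dimension-free stability theorem of Dolbeault et al. (2022) for the latter.

## 3 PROBLEM SETUP AND PRELIMINARIES

In this section, we introduce the data model, the pseudo-labeling iteration, and its finite-sample counterpart.

### 3.1 DATA DISTRIBUTION

**Definition 3.1.** Let $K\ge2$, let $\mathbf v_1,\dots,\mathbf v_K\in\mathbb R^d$ be distinct signal vectors, and let $w_1,\dots,w_K>0$ sum to one. Draw $J\in[K]$ with $\mathbb P(J=j)=w_j$, and set $\mathbf x=\mathbf v_J+\boldsymbol\xi$ with independent noise $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$. The label $y\in\{\pm1\}$ is independent of $\mathbf x$ given $J$.

The noise acts along the signals as well, so the classes overlap. The Bayes boundary can be nonlinear, as it is for XOR data.

### 3.2 PSEUDO-LABELING PIPELINE

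A *labeler* is any measurable map $q$ from $\mathbb R^d$ to the probability vectors on $[K]$. Its class frequencies are $\pi=\mathbb E q(\mathbf x)$. The Bayes posterior is $q_j^*(\mathbf x)=\mathbb P(J=j\mid\mathbf x)$. We write $\mathrm{dist}(q)$ for the minimum of $\|q-q^*\|_2$ over permutations of the coordinates of $q$.

The augmented input is $\tilde{\mathbf x}=\mathbf x+\sigma\mathbf z$, where $\sigma>0$ and $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent. Define the mutually adjoint operators
$$Pf(\tilde{\mathbf x})=\mathbb E[f(\mathbf x)\mid\tilde{\mathbf x}],\qquad Gh(\mathbf x)=\mathbb E[h(\tilde{\mathbf x})\mid\mathbf x].$$
Given a teacher $q$ with positive class frequencies, one round has two steps.

1. **Training.** The student minimizes the population cross-entropy between the pseudo-label $q(\mathbf x)$ and its own prediction on $\tilde{\mathbf x}$. The minimizer over all functions is $Pq$.
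2. **Relabeling.** The student's log-probabilities are averaged over augmentations and sharpened at temperature $1/\beta$, relative to the class frequencies:
$$(Tq)_k(\mathbf x)\ \propto\ \pi_k\exp\Big(\beta\,G\Big[\log\frac{Pq_k}{\pi_k}\Big](\mathbf x)\Big).\tag{3.1}$$

Let $\hat y\sim q(\mathbf x)$ be a sampled pseudo-label. The objective associated with (3.1) is
$$\Phi(q)=I(\hat y;\mathbf x)-\beta I(\hat y;\tilde{\mathbf x})=\sum_k\Big(\mathbb E[q_k\log q_k]-\beta\,\mathbb E[Pq_k\log Pq_k]+(\beta-1)\pi_k\log\pi_k\Big).\tag{3.2}$$

### 3.3 NEURAL NETWORK MODELS

Fix a fully connected ReLU architecture with $L$ layers, $W$ weights and biases, $K$ outputs, and at least $2K$ units in each hidden layer. Given $n_{\rm u}\ge3$ unlabeled examples, clip the outputs to $[-\log n_{\rm u},\log n_{\rm u}]$ and apply a softmax. We jointly choose a teacher $q$ and a student $\tilde q$ of this form that minimize, to within $1/n_{\rm u}$,
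$$\widehat\Phi(q,\tilde q)=\frac1{n_{\rm u}}\sum_{i,k}q_k(\mathbf x_i)\big[\log q_k(\mathbf x_i)-\beta\log\tilde q_k(\tilde{\mathbf x}_i)\big]+(\beta-1)\sum_k\hat\pi_k\log\hat\pi_k,\tag{3.3}$$
where $\hat\pi$ is the sample mean of $q$. Denote the resulting teacher by $\hat q$.

**Downstream task: linear probing.** On $n_{\rm l}$ independent labeled examples, let $\hat{\mathbf a}\in[-1,1]^K$ minimize the empirical squared loss of $\mathbf a^\top\hat q(\mathbf x)$.

## 4 MAIN RESULTS

In this section, we state our results under the following condition.

**Condition 4.1.** The temperature is matched to the augmentation: $\beta=1+\sigma^2$. We write $\rho=1/\beta$. *Constants* $c,C,\dots$ are positive and depend only on $\sigma$, $K$, the weights $w_j$ and the distances $|\mathbf v_i-\mathbf v_j|$. They do not depend on $d$ or on the teacher.

**Theorem 4.2** (Pre-training: Objective). Under Condition 4.1, the following hold.

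- Every round is a descent step: $\Phi(Tq)\le\Phi(q)-\mathbb E\,\mathrm{KL}(q(\mathbf x)\,\|\,Tq(\mathbf x))$.
- We have $Tq^*=q^*$, and every labeler satisfies
$$\Phi(q)-\Phi(q^*)\ge c\cdot\mathrm{dist}(q)^2.$$

Theorem 4.2 requires no minimum separation and no restriction on the function class. It recovers the conditional probabilities as well as the decision boundary. The temperature cannot be changed: for any other $\beta$, the Bayes posterior is not a fixed point of (3.1) (see Section A.2).

**Theorem 4.3** (Pre-training: Convergence). Under Condition 4.1, there are constants $c,C$ such that the following holds. If labelers $q^0,q^1,\dots$ satisfy $\|q^0-q^*\|_2\le c$ and $\|q^{n+1}-Tq^n\|_4\le\eta\le c$ for all $n$, then
$$\|q^n-q^*\|_2\le C(1-c)^n+C\eta .$$

The parameter $\eta$ allows imperfect training. An error of size $\eta$ in $\log\pi$, or in the student's log-probabilities measured in $L^4$, changes $Tq$ by $O(\eta)$ in $L^4$. Together with Theorem 4.2, the result also shows that exact rounds converge to a relabeling of $q^*$ whenever the initial objective is within a small constant of the optimum.

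In the symmetric model studied in earlier work, the teacher need not be accurate.

**Theorem 4.4** (Pre-training: Weak Teachers). Under Condition 4.1, let $K=2$, $w_1=w_2$ and $\mathbf v_1=-\mathbf v_2=\mu\mathbf e_1$, with any $\mu>0$. There are constants $c,C$ and an odd function $\psi$, positive on $(0,\infty)$ and depending only on $\mu$ and $\sigma$, with the following property. Let $g:\mathbb R^d\to[-1,1]$ be any measurable teacher whose *edge*
$$\gamma=\mathbb E[g(\mathbf x)\psi(x_1)]$$
is nonzero. Start from the smoothed labels $q^0=\big(\frac{1+\varepsilon g}2,\frac{1-\varepsilon g}2\big)$, where $0<\varepsilon\le c|\gamma|^C$. Then
$$\mathrm{dist}(T^nq^0)\le C\varepsilon^{-C}(1-c)^n .$$
The limit is $q^*$ if $\gamma>0$, and $q^*$ with its classes swapped if $\gamma<0$.

The edge is the teacher's correlation with the Bayes rule $\mathrm{sign}(x_1)$, weighted by $\psi(|x_1|)>0$. Thus only teachers satisfying one linear equation are excluded. A random halfspace through the origin typically has $|\gamma|\gtrsim d^{-1/2}$, so even this teacher reaches accuracy $\delta$ in $O(\log(d/\delta))$ rounds.

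**Theorem 4.5** (Semi-supervised Learning: Downstream). Under Condition 4.1, the model of Section 3.3 satisfies
$$\mathbb E\big(\hat{\mathbf a}^\top\hat q(\mathbf x)-\mathbb E[y\mid\mathbf x]\big)^2\le C\log^2(n_{\rm u})\sqrt{\frac{WL\log W}{n_{\rm u}}}+\frac C{\sqrt{n_{\rm l}}},$$
where the expectation includes the training samples. The expected test error of $\mathrm{sign}(\hat{\mathbf a}^\top\hat q)$ exceeds the Bayes error by at most the square root of this bound.

For comparison, we record a standard lower bound.

**Theorem 4.6** (Supervised Learning). Let $y$ be a uniform sign and $\mathbf x=y\mathbf v+\boldsymbol\xi$, with $\mathbf v$ uniform on the sphere of radius $\mu$. Every algorithm that sees only $n_{\rm l}\ge1$ labeled examples has expected test error at least $1/2-\mu^2\sqrt{n_{\rm l}/d}$.

The principle behind Theorem 4.2 is not specific to Gaussian noise.

**Proposition 4.7** (Masking). Suppose instead that $\mathbf x$ consists of $p\ge3$ patches with values in finite alphabets, independent given $J$. Assume that, for each patch, its $K$ conditional distributions are linearly independent. Let $\tilde{\mathbf x}$ reveal each patch independently with probability $\rho\in(0,1)$, and set $\beta=1/\rho$. Then $q^*$ is the unique minimizer of $\Phi$, up to relabeling.

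Our results differ from Frei et al. (2022), Wei et al. (2021) and Kou et al. (2023) in combining three features: (i) the teacher and the student are unrestricted; (ii) the classes may overlap arbitrarily; (iii) the limit is exactly the Bayes posterior. Unlike Frei et al. and Kou et al., we do not analyze gradient descent on the weights. Theorems 4.3 and 4.4 concern rounds of training, and Theorem 4.5 concerns an empirical minimizer.

## 5 PROOF SKETCH

In this section, we state the key lemmas. Complete proofs are in the appendix.

**The objective.** For a distribution $\nu$, write $\nu^t=\nu*\mathcal N(\mathbf 0,t\mathbf I)$ and
$$D(\nu)=\beta\big[\mathsf h(\nu^{\sigma^2})-\mathsf h(\mathcal N(\mathbf 0,\beta\mathbf I))\big]-\big[\mathsf h(\nu)-\mathsf h(\mathcal N(\mathbf 0,\mathbf I))\big].$$
The inequality $D\ge0$ is the linear form of the entropy power inequality with one Gaussian summand.

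**Lemma 5.1.** Let $\nu_k$ be the law of $\mathbf x$ given $\hat y=k$, for those $k$ with $\pi_k>0$. Then
$$\Phi(q)-\Phi(q^*)=\sum_k\pi_kD(\nu_k),\qquad D(\nu_k)\ge c\inf_{\boldsymbol\theta}\mathrm{TV}\big(\nu_k^{\sigma^2},\mathcal N(\boldsymbol\theta,\beta\mathbf I)\big)^2 .$$

A near-minimizer therefore splits the augmented data into nearly Gaussian pieces. By identifiability of mixtures, these pieces are the true components.

**Convergence near the optimum.** Let $\chi(q)^2=\mathbb E\sum_j(q_j-q_j^*)^2/q_j^*$. To first order, a round acts like EM on the affine part of the teacher's error, and damps every higher Hermite component by a factor of at most $\rho$.

**Lemma 5.2.** There is a constant $c$ such that $\chi(q)\le c$ implies $\chi(Tq)\le(1-c)\chi(q)$.

**Weak teachers.** In the setting of Theorem 4.4, write $q_1=(1+\tanh u)/2$. Then (3.1) becomes
$$Fu=\beta\,G\operatorname{artanh}(P\tanh u)-(\beta-1)\operatorname{artanh}(\mathbb E\tanh u).$$
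The Bayes posterior is $u=\mu x_1$. The linearization at $u=0$ is $Au=\beta GPu-(\beta-1)\mathbb Eu$. It has exactly one expanding direction, whatever the dimension.

**Lemma 5.3.** (a) $A$ is self-adjoint and has an eigenvalue $\lambda>1$ with a unit eigenfunction $\psi(x_1)$ that is odd and positive on $(0,\infty)$. On $\psi^\perp$, the norm of $A$ is at most $1$.

(b) There are constants $m$, $M\ge e^m+1$ and $s,\alpha\in(0,1)$ such that the following holds. For all $u,u'$ in $\mathcal S=\{u:\|u\|_2\le s,\ \mathbb Ee^{m|u|}\le M\}$,
$$\mathbb Ee^{m|Fu|}\le M,\qquad\|Fu-Fu'-A(u-u')\|_2\le C(\|u\|_2+\|u'\|_2)^\alpha\|u-u'\|_2 .$$

By Lemma 5.3, the orbit of any smoothed teacher follows the orbit of a linear function of $x_1$ until both have left the origin. Li et al. (2021) use a similar comparison for gradient flow with small initialization. It remains to analyze functions of one variable. Let $\mathcal C$ be the set of odd nondecreasing functions $b$ on $\mathbb R$ with $b(x)\le\mu x$ and $b(x)\le Fb(x)$ for almost all $x>0$.

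**Lemma 5.4.** $F$ maps $\mathcal C$ into itself, and $\theta x\in\mathcal C$ for $0<\theta\le\mu$. For every $c_0>0$, we have $\|F^nb-\mu x\|_2\to0$ uniformly over $b\in\mathcal C$ with $\langle b,\psi\rangle\ge c_0$.

## 6 CONCLUSION AND FUTURE WORK

We have shown that augmentation and sharpening specify a generative model implicitly. Its components are the equality cases of an entropy inequality: Gaussians for additive noise, and product distributions for masking. When the data follow that model, the optimum of pseudo-labeling is the Bayes posterior, however expressive the student is.

Several questions remain. We proved convergence from weak teachers only for two symmetric classes. The matched temperature requires knowing the noise level of the data. It would also be interesting to analyze gradient descent on (3.3), and to identify the equality cases for cropping and other augmentations.

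## A PROOFS FOR THE SEMI-SUPERVISED SETTING

We write $\|\cdot\|_{r,j}$ for the $L^r$ norm conditional on $J=j$, and $P_jf=\mathbb E[f(\mathbf x)\mid\tilde{\mathbf x},J=j]$. Given $J=j$, the vectors $\mathbf x-\mathbf v_j$ and $(\tilde{\mathbf x}-\mathbf v_j)/\sqrt\beta$ are standard Gaussian with correlation $\sqrt\rho$. In particular, $GP_j$ multiplies Hermite polynomials of degree $i$ in $\mathbf x-\mathbf v_j$ by $\rho^i$.

### A.1 DIMENSION-FREE ESTIMATES

**Lemma A.1.** Fix a constant $c_0>0$.

(a) If $1<r\le r'$ and $r'-1\le\beta(r-1)$, then $\|Pf\|_{r'}\le C\|f\|_r$ and $\|Gh\|_{r'}\le C\|h\|_r$.

(b) Each moment of $1/q_j^*$ and of $1/Pq_j^*$ is bounded by a constant.

(c) If $0\le f\le1$ and $\mathbb Ef\ge c_0$, each moment of $|\log Pf|$ is bounded by a constant.

(d) On labelers with $\min_k\pi_k\ge c_0$, the map $T$ is uniformly continuous in $L^1$, with a modulus independent of $d$.

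*Proof.* (a) Jensen's inequality and Lemma C.1 give
$$\|Pf\|_{r'}\le\max_j\|P_jf\|_{r',j}\le\max_j\|f\|_{r,j}\le C\|f\|_r.$$
The proof for $G$ is the same.

(b) Both functions are sums of $K$ likelihood ratios. Given $J$, each ratio is the exponential of a Gaussian variable with constant mean and variance.

(c) By Cauchy–Schwarz and (b), $c_0^2\le\mathbb E[fq_j^*]\,\mathbb E[f/q_j^*]\le C\,\mathbb E[f\mid J=j]$ for every $j$. Let $B=\{Pf\le t\}$, and choose $j$ with $\mathbb P(B\mid J=j)\ge\mathbb P(B)$. With $\tau=1-\sqrt\rho$, Lemma C.1 gives
$$t\ge\mathbb E[f(\mathbf x)\mathbb 1_B(\tilde{\mathbf x})]\ge w_j\big(c\,\mathbb P(B)\big)^{1/\tau}.$$
Hence $\mathbb P(Pf\le t)\le Ct^\tau$, and the claim follows.

(d) Split according to whether $Pq_k$ and $Pq_k'$ both exceed $t$. The proof of (c) and Cauchy–Schwarz give
$$\|\log Pq_k-\log Pq'_k\|_1\le\|q-q'\|_1/t+Ct^{\tau/2}\quad\text{for every }t>0.$$
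Since $G$ is an $L^1$ contraction and the softmax is Lipschitz, the claim follows. $\square$

### A.2 PROOF OF LEMMA 5.1 AND THEOREM 4.2

*Proof of Lemma 5.1.* Each $\nu_k$ has a bounded density and a finite second moment, so its entropy is finite. Expanding the mutual informations gives
$$\Phi(q)=\mathsf h(\mathbf x)-\beta\mathsf h(\tilde{\mathbf x})+\sum_k\pi_k\big[\beta\mathsf h(\nu_k^{\sigma^2})-\mathsf h(\nu_k)\big].$$
For $q^*$ we have $\nu_k=\mathcal N(\mathbf v_k,\mathbf I)$. Subtracting proves the identity.

Fix $\nu=\nu_k$ and let $e(t)=\mathsf h(\nu^t)-\mathsf h(\mathcal N(\mathbf 0,(1+t)\mathbf I))$. This function is continuous at $0$, because convolution increases entropy and relative entropy is lower semicontinuous. Let $\bar\nu^t$ be $\nu^t$ rescaled by $(1+t)^{-1/2}$. De Bruijn's identity states that $\frac{d}{dt}\mathsf h(\nu^t)=\mathcal I(\nu^t)/2$, where $\mathcal I$ is the Fisher information. Therefore
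$$D(\nu)=\int_0^{\sigma^2}\frac d{dt}\big[(1+t)e(t)\big]dt=\int_0^{\sigma^2}\Big[\mathsf h(\bar\nu^t)-\mathsf h(\mathcal N(\mathbf 0,\mathbf I))+\frac{\mathcal I(\bar\nu^t)-d}2\Big]dt .$$
By Lemma C.2, the integrand is at least $c\inf_{\boldsymbol\theta}\mathrm{TV}(\nu^t,\mathcal N(\boldsymbol\theta,(1+t)\mathbf I))^2$. Further convolution can only decrease this distance, which proves the inequality. $\square$

*Proof of Theorem 4.2.* **Fixed point.** We have $Pq_j^*\propto w_j\exp\big(-|\tilde{\mathbf x}-\mathbf v_j|^2/(2(1+\sigma^2))\big)$. For any $\beta$, (3.1) therefore gives
$$(Tq^*)_j\propto w_j\exp\Big(-\frac{\beta|\mathbf x-\mathbf v_j|^2}{2(1+\sigma^2)}\Big).$$
This is $q^*$ if and only if $\beta=1+\sigma^2$.

**Descent.** Let $Z_q(\mathbf x)$ be the normalizer in (3.1). For any labeler $q'$ with frequencies $\pi'$, substituting (3.1) into (3.2) gives
$$\Phi(q')=\mathbb E\,\mathrm{KL}(q'\|Tq)-\beta\,\mathbb E\,\mathrm{KL}(Pq'\|Pq)+(\beta-1)\mathrm{KL}(\pi'\|\pi)-\mathbb E\log Z_q.\tag{A.1}$$
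All terms are finite by Lemma A.1(c). By convexity, $\mathrm{KL}(\pi'\|\pi)\le\mathbb E\,\mathrm{KL}(Pq'\|Pq)$. Taking $q'=Tq$ thus gives $\Phi(Tq)\le-\mathbb E\log Z_q$. Taking $q'=q$ gives $\Phi(q)=\mathbb E\,\mathrm{KL}(q\|Tq)-\mathbb E\log Z_q$. This proves descent.

**Quadratic growth.** Let $\Delta=\Phi(q)-\Phi(q^*)\ge0$. Since $\mathrm{dist}(q)^2\le2$, we may assume that $\Delta$ is below a small constant. The infimum in Lemma 5.1 is attained, because the distance tends to $1$ as $|\boldsymbol\theta|\to\infty$. Hence there are $\boldsymbol\theta_k$ with
$$\sum_k\pi_k\mathrm{TV}\big(\nu_k^{\sigma^2},\mathcal N(\boldsymbol\theta_k,\beta\mathbf I)\big)\le C\sqrt\Delta .$$
The mixture $\sum_k\pi_k\mathcal N(\boldsymbol\theta_k,\beta\mathbf I)$ is then within $C\sqrt\Delta$ of the law of $\tilde{\mathbf x}$. By Lemma C.3, after relabeling, $(\pi_k,\boldsymbol\theta_k)$ is within $C\sqrt\Delta$ of $(w_k,\mathbf v_k)$. So the laws of $(\hat y,\tilde{\mathbf x})$ and $(J,\tilde{\mathbf x})$ are within $C\sqrt\Delta$ in total variation. With $\delta=q-q^*$, this says that $\|P\delta\|_1\le C\sqrt\Delta$.

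It remains to remove the operator $P$. Apply (A.1) with $(q^*,q)$ in place of $(q,q')$, and fix $r\in(2,1+\beta)$. Pinsker's inequality, the bound of KL by the chi-square divergence, and Hölder's inequality with Lemma A.1(b) give
$$\tfrac12\|\delta\|_2^2\le\mathbb E\,\mathrm{KL}(q\|q^*)\le\Delta+\beta\,\mathbb E\sum_k\frac{(P\delta_k)^2}{Pq_k^*}\le\Delta+C\|P\delta\|_r^2 .$$
By interpolation and Lemma A.1(a), there is a constant $\vartheta\in(0,1)$ with
$$\|P\delta\|_r\le\|P\delta\|_1^{\vartheta}\|P\delta\|_{1+\beta}^{1-\vartheta}\le C\Delta^{\vartheta/2}\|\delta\|_2^{1-\vartheta}.$$
Thus $\|\delta\|_2^2\le2\Delta+C\Delta^\vartheta\|\delta\|_2^{2(1-\vartheta)}$. Young's inequality gives $\|\delta\|_2^2\le C\Delta$. $\square$

### A.3 PROOF OF LEMMA 5.2 AND THEOREM 4.3

*Proof of Lemma 5.2.* We regard a tuple $f=(f_j)$ as the random variable $f_J(\mathbf x)$, with the corresponding $L^2$ norm. Let $\Pi f=f-\mathbb E[f_J\mid\mathbf x]$, an orthogonal projection. Set $f_j=q_j/q_j^*-1$. Then $\Pi f=f$ and $\|f\|_2=\chi:=\chi(q)$.

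Let $Y_j=P_jf_j$ and $\bar f_j=\mathbb E[f_j\mid J=j]$. By Bayes' rule, $Pq_j=(1+Y_j)Pq_j^*$ and $\pi_j=(1+\bar f_j)w_j$. Since $Tq^*=q^*$,
$$(Tq)_j\propto q_j^*e^{\zeta_j},\qquad\zeta_j=\beta G\log(1+Y_j)-(\beta-1)\log(1+\bar f_j).$$
The linear part of $\zeta$ is $(Sf)_j=\beta GP_jf_j-(\beta-1)\bar f_j$.

**Linear part.** The operator $S$ is the identity on Hermite degrees $0$ and $1$, and multiplies degree $i\ge2$ by $\rho^{i-1}$. If $\Pi_{\rm aff}$ denotes the projection onto tuples of affine functions, then
$$0\preceq S\preceq\rho\,\mathrm{Id}+(1-\rho)\Pi_{\rm aff}.$$
Let $\kappa$ be the minimum of $\|\mathbb E[h_J\mid\mathbf x]\|_2^2$ over affine tuples $h$ of norm $1$. This is the smallest fraction of observed information, which also governs the local rate of EM (Dempster et al., 1977).

The signals and the slopes of $h$ involve at most $2K$ directions. After a translation and rotation, it therefore suffices to bound $\kappa$ in dimension $2K$. There it is positive by compactness, because $\sum_jh_j(\mathbf x)w_je^{-|\mathbf x-\mathbf v_j|^2/2}$ vanishes identically only if $h=0$. Hence $\kappa\ge c$. Since $\|\Pi\,\Pi_{\rm aff}\Pi\|=\|\Pi\,\Pi_{\rm aff}\|^2=1-\kappa$,
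$$\|\Pi Sf\|_2=\|\Pi S\Pi f\|_2\le(1-(1-\rho)\kappa)\chi.\tag{A.2}$$

**Remainder.** Choose $a\in(0,1)$ such that $r=2+3a$ satisfies $(1+a)r<1+\beta$. Lemma C.1 gives $\|Y_j\|_{1+\beta,j}\le C\chi$. For small $\chi$ we have $\pi_j\ge w_j/2$, so $\log(1+Y_j)=\log Pq_j-\log Pq_j^*$ has bounded moments by Lemma A.1(c). For all $Y>-1$,
$$|\log(1+Y)-Y|\le C|Y|^{1+a}\big(1+|\log(1+Y)|\big).$$
Hölder's inequality and the contractivity of $G$ now give
$$\|\zeta_j-(Sf)_j\|_{r,j}\le C\chi^{1+a},\qquad\|\zeta_j\|_{r,j}\le C\chi.$$
The softmax has bounded first and second derivatives, so
$$\big|(Tq)_j-q_j^*(1+(\Pi\zeta)_j)\big|\le C\min(|\zeta|,|\zeta|^2)\le C|\zeta|^{1+a}.$$
Let $f'_j=(Tq)_j/q_j^*-1$. By Hölder's inequality and Lemma A.1(b),
$$\|f'-\Pi\zeta\|_2^2\le C\sum_{j,l}\mathbb E\Big[\frac{|\zeta_l|^{2+2a}}{q_j^*q_l^*}\,\Big|\,J=l\Big]\le C\chi^{2+2a}.$$
Together with (A.2), this gives $\chi(Tq)\le(1-(1-\rho)\kappa)\chi+C\chi^{1+a}$, which proves the lemma. $\square$

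*Proof of Theorem 4.3.* The quantity $\chi(q)$ is a norm of $q-q^*$. It dominates the $L^2$ norm, and by Lemma A.1(b) it is at most $C$ times the $L^4$ norm. Since labelers are bounded, $\chi(q^0)\le C\|q^0-q^*\|_2^{1/2}$. While $q^n$ lies in the ball of Lemma 5.2,
$$\chi(q^{n+1})\le(1-c)\chi(q^n)+C\eta.$$
For small enough $\eta$, the iterates stay in this ball. Summing the recursion proves the theorem. $\square$

### A.4 PROOF OF LEMMA 5.3

(a) The operator $P$ is Hilbert–Schmidt, because each $P_j$ is. So $\beta GP$ is compact, self-adjoint and positive semidefinite. If $\mathbb E[f\mid J]=0$, then
$$\|Pf\|_2^2\le\sum_jw_j\|P_jf\|_{2,j}^2\le\rho\|f\|_2^2.$$
These $f$ form a subspace of codimension two. Hence $\beta GP$ has at most two eigenvalues above $1$, counted with multiplicity. One of them belongs to the constant function.

The odd functions of $x_1$ form an invariant subspace. Comparing $Px_1$ with the best linear predictor of $x_1$ gives
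$$\frac{\beta\|Px_1\|_2^2}{\|x_1\|_2^2}\ge\frac{\beta(1+\mu^2)}{\beta+\mu^2}>1.$$
So the other eigenvalue $\lambda>1$ is the top eigenvalue on this subspace. There $GP$ acts by a strictly positive kernel on $(0,\infty)$, by (A.4) below. The eigenfunction can therefore be taken positive on $(0,\infty)$. Finally, $A$ fixes constants and equals $\beta GP$ on functions of mean zero.

(b) Set $k=2/(1-\rho)$, $\alpha=1/k$ and $m=4k$. We require $s\le1/2$.

**Exponential moment.** Since $\operatorname{artanh}$ is convex on $[0,1)$, we have $|Fu|\le\beta GP|u|+(\beta-1)\mathbb E|u|$. Let $r=1+\beta^2$ and $\vartheta=2\beta/r<1$. By Lemma A.1(a), $GP$ is bounded from $L^2$ to $L^r$. For $\|u\|_2\le1$, Jensen's inequality gives
$$\mathbb Ee^{m|Fu|}\le e^{m(\beta-1)}\big\|GPe^{m\beta|u|/r}\big\|_r^r\le C_1\big(\mathbb Ee^{\vartheta m|u|}\big)^{r/2},$$
where we take $C_1\ge1$. Define $M=C_1(e^m+1)^{r/2}$. For $u\in\mathcal S$, splitting on $\{|u|>1\}$ and using Hölder's inequality gives $\mathbb Ee^{\vartheta m|u|}\le e^m+M^\vartheta s^{2(1-\vartheta)}$. This is at most $e^m+1$ for small $s$, which proves the first claim.

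**Derivative.** Let $t=\tanh u$. The derivative of $F$ at $u$ in direction $\delta$ is
$$F'(u)\delta=\beta G\Big[\frac{P((1-t^2)\delta)}{1-(Pt)^2}\Big]-(\beta-1)\frac{\mathbb E[(1-t^2)\delta]}{1-(\mathbb Et)^2}.\tag{A.3}$$
For $u\in\mathcal S$, the second term differs from its value at $u=0$ by at most $C\|u\|_2\|\delta\|_2$.

For the first term, let $\mathbf x'$ be a conditionally independent copy of $\mathbf x$ given $\tilde{\mathbf x}$, and set $\omega=(1-t(\mathbf x')^2)/(1-Pt(\tilde{\mathbf x})^2)$. Tested against $\varphi\in L^2$, the change in the first term is $\beta\,\mathbb E[\varphi(\mathbf x)\delta(\mathbf x')(\omega-1)]$. By convexity, $1/(1-(Pt)^2)\le Pe^{2|u|}$. Therefore
$$\|\omega-1\|_k\le2\|t^2\|_{2k}\,\|e^{2|u|}\|_{2k}\le C\|u\|_2^{\alpha}.$$
The conjugate exponent of $k$ is $k'=2/(1+\rho)$. Since $P$ is bounded from $L^{1+\rho}$ to $L^2$,
$$\mathbb E|\varphi(\mathbf x)\delta(\mathbf x')|^{k'}=\big\langle P|\varphi|^{k'},P|\delta|^{k'}\big\rangle\le C\|\varphi\|_2^{k'}\|\delta\|_2^{k'}.$$
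Hölder's inequality now gives $\|F'(u)\delta-A\delta\|_2\le C\|u\|_2^\alpha\|\delta\|_2$. The set $\mathcal S$ is convex, so integrating along the segment from $u'$ to $u$ proves the second claim. $\square$

### A.5 PROOF OF LEMMA 5.4

In this section, inequalities between odd functions are understood on $(0,\infty)$. For odd $b$ we have $Fb=\beta G\operatorname{artanh}(P\tanh b)$.

**Step 1: order.** For odd $t,h$ and $x,z>0$,
$$Pt(z)=\mathbb E\big[t(X)\tanh(zX/\sigma^2)\big],\qquad Gh(x)=\sqrt{\frac{2}{\pi\sigma^2}}\int_0^\infty h(z)\,e^{-\frac{x^2+z^2}{2\sigma^2}}\sinh\Big(\frac{xz}{\sigma^2}\Big)dz,\tag{A.4}$$
where $X>0$ has density proportional to $\cosh(\mu x)\cosh(zx/\sigma^2)e^{-\beta x^2/(2\sigma^2)}$. Hence $F$ preserves the order on odd functions. Formula (A.4) also shows:

$(*)$ If $h\ge0$ is odd, nonzero and of at most linear growth, then $\inf_{0<x\le R}Gh(x)/x>0$ for every $R$.

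The law of $x_1$ given $\tilde x_1=z$ has a monotone likelihood ratio in $z$, so $F$ preserves nondecreasing functions. Since $F(\mu x)=\mu x$, it follows that $F$ maps $\mathcal C$ into itself.

**Step 2: linear functions.** Let $0<\theta<\mu$ and $t=\tanh(\theta x)$. As in Daskalakis et al. (2017), we vary the true mean. If $\mu$ is replaced by $\theta$ in (A.4), then $t$ is the posterior mean of the class sign, and $Pt(z)=\tanh(\rho\theta z)$. The ratio $\cosh(\mu x)/\cosh(\theta x)$ and the function $t(x)\tanh(zx/\sigma^2)$ are both strictly increasing on $(0,\infty)$. So with the true mean, $Pt(z)>\tanh(\rho\theta z)$. Thus
$$F(\theta x)=\theta x+Gh_\theta\quad\text{for an odd function }h_\theta>0\text{ of at most linear growth}.\tag{A.5}$$
In particular, $\theta x\in\mathcal C$.

**Step 3: a barrier at infinity.** Given $\tilde x_1=z$, the law of $x_1$ is a mixture of $\mathcal N(\rho z\pm(1-\rho)\mu,1-\rho)$. Hence $\beta GP[x^2]\le\rho x^2+C(1+|x|)$. Fix $R$ such that $\beta GP[x^2]<x^2$ for $x\ge R$.

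For $\ell\ge R$, let $\phi_\ell$ be the odd function equal to $x-x^2/(2\ell)$ on $[0,\ell]$ and to $\ell/2$ beyond $\ell$. Then $|x-\phi_\ell|\le x^2/(2\ell)$ everywhere. Let $0<\theta\le\mu$. For $u$ on the segment from $\theta\phi_\ell$ to $\theta x$, and $t=\tanh u$, the function $1-t^2$ is nonincreasing in $|x|$. Chebyshev's association inequality gives
$$P[(1-t^2)x^2]\le P[1-t^2]\,P[x^2]\le(1-(Pt)^2)\,P[x^2].$$
Integrating (A.3) along the segment and using $F(\theta x)\ge\theta x$, we obtain
$$F(\theta\phi_\ell)\ge\theta x-\frac\theta{2\ell}\beta GP[x^2]>\theta\phi_\ell\quad\text{on }[R,\ell].\tag{A.6}$$

**Step 4: uniqueness.** We use the sliding method (Berestycki & Nirenberg, 1991). Let $b=Fb$ be a nonzero element of $\mathcal C$. It is continuous, and by $(*)$ the number $\theta_0=\inf_{0<x\le R}b(x)/x$ lies in $(0,\mu]$.

Let $\theta_\ell=\inf_{x>0}b/\phi_\ell>0$, and suppose that $\theta_\ell<\theta_0$. The ratio $b/\phi_\ell$ is at least $\theta_0$ on $(0,R]$ and is nondecreasing beyond $\ell$. So the infimum is attained in $[R,\ell]$. At that point, (A.6) gives $b=Fb\ge F(\theta_\ell\phi_\ell)>\theta_\ell\phi_\ell$, a contradiction.

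Hence $b\ge\theta_0\phi_\ell$ for all $\ell$, and so $b\ge\theta_0x$. If $\theta_0<\mu$, then (A.5) gives $b\ge\theta_0x+Gh_{\theta_0}$. By $(*)$, this contradicts the definition of $\theta_0$. Therefore $b=\mu x$.

**Step 5: convergence.** By dominated convergence, $F$ is $L^2$-continuous on odd functions bounded by $\mu|x|$. By Helly's selection theorem, $\mathcal C$ is then compact in $L^2$. For nonzero $b\in\mathcal C$, the sequence $F^nb$ increases to a nonzero fixed point, which is $\mu x$ by Step 4. So the continuous functions $b\mapsto\|F^nb-\mu x\|_2$ decrease to zero on the compact set $\{b\in\mathcal C:\langle b,\psi\rangle\ge c_0\}$. Dini's theorem makes the convergence uniform. $\square$

### A.6 PROOF OF THEOREM 4.4

Take $\psi,\lambda,\alpha$ from Lemma 5.3, so that $|\gamma|\le1$. Since $T$ commutes with swapping the classes, we may assume $\gamma>0$. We first choose a small constant $s_0$, and then a small constant $c_*$. Assume $\varepsilon^{\alpha/2}\le c_*\gamma$.

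Let $u_0=\operatorname{artanh}(\varepsilon g)$, so that $|u_0-\varepsilon g|\le\varepsilon^3$. Let $b_0=\theta x_1$, where $\theta=\langle u_0,\psi\rangle/\langle x_1,\psi\rangle$. Then
$$c\varepsilon\gamma\le\theta\le C\varepsilon,\qquad\varepsilon^{1+\alpha/2}\le Cc_*\theta\le\theta.\tag{A.7}$$
Both $u_0$ and $b_0$ lie in $\mathcal S$. Write $u_n=F^nu_0$, $b_n=F^nb_0$ and $\delta_n=u_n-b_n$. By construction, $\delta_0\perp\psi$ and $\|\delta_0\|_2\le C\varepsilon$. Let $N$ be the largest integer with $\theta\lambda^N\le s_0$. By (A.7), $N\le C\log(1/\varepsilon)$.

**The reference orbit leaves the origin.** While $b_n\in\mathcal S$, Lemma 5.3 gives $\|b_{n+1}-Ab_n\|_2\le C\|b_n\|_2^{1+\alpha}$. Since $\sum_{n\le N}(\theta\lambda^n)^\alpha\le Cs_0^\alpha$, induction shows that $\|b_n\|_2\le2\lambda^n\|b_0\|_2$ and $b_n\in\mathcal S$ for $n\le N$. Consequently,
$$\langle b_N,\psi\rangle\ge\theta\lambda^N\big(\langle x_1,\psi\rangle-Cs_0^\alpha\big)\ge cs_0.\tag{A.8}$$

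**The teacher's orbit follows it.** We show by induction that, for $n\le N$,
$$\|\delta_n\|_2\le\|\delta_0\|_2+\varepsilon^{1+\alpha/2}\lambda^n.\tag{A.9}$$
Suppose this holds for all $j<n$. By (A.7), $\|u_j\|_2+\|b_j\|_2\le C(\varepsilon+\theta\lambda^j)\le s$. So $u_j\in\mathcal S$ by Lemma 5.3(b), and
$$\|\delta_{j+1}-A\delta_j\|_2\le\eta_j\|\delta_j\|_2,\qquad\eta_j=C\big(\varepsilon^\alpha+(\theta\lambda^j)^\alpha\big).$$
Since $\|A^n\delta_0\|_2\le\|\delta_0\|_2$ and $\|A\|=\lambda$,
$$\|\delta_n\|_2\le\|\delta_0\|_2+\lambda^n\sum_{j<n}\lambda^{-j}\eta_j\|\delta_j\|_2.$$
By the induction hypothesis, the sum is at most
$$C\varepsilon\sum_{j<n}\lambda^{-j}\eta_j+\varepsilon^{1+\alpha/2}\sum_{j<n}\eta_j\le C\varepsilon^{1+\alpha}+C\varepsilon^{1+\alpha/2}(N\varepsilon^\alpha+s_0^\alpha)\le\varepsilon^{1+\alpha/2}.$$
This proves (A.9). In particular, $\|\delta_N\|_2\le C\varepsilon+Cc_*s_0\le Cc_*$.

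**Both orbits approach the Bayes posterior.** By (A.8) and Lemma 5.4, there is a constant $N_1$, independent of $c_*$, such that the labeler of $b_{N+N_1}$ lies within half the radius of Theorem 4.3 from $q^*$. The class frequencies along the reference orbit equal $1/2$, so Lemma A.1(d) can be applied $N_1$ times. For small enough $c_*$, the labeler $T^{N+N_1}q^0$ therefore lies within the full radius. Theorem 4.3 with $\eta=0$ now gives
$$\|T^nq^0-q^*\|_2\le C(1-c)^{n-N-N_1}\le C\varepsilon^{-C}(1-c)^n.\qquad\square$$

### A.7 PROOF OF THEOREM 4.5

Write $n=n_{\rm u}$ and $B=\log n$. Let $\Phi(q,\tilde q)$ be the population version of (3.3). It is at least $\Phi(q)$, with equality when $\tilde q=Pq$.

**Approximation.** The log-odds of $q^*$ and $Pq^*$ against class $1$ are affine, so the architecture represents them. They have Gaussian tails with constant parameters, so clipping changes them with probability at most $Ce^{-cB^2}$. Hence the infimum of $\Phi(q,\tilde q)$ over networks is at most $\Phi(q^*)+C/n$.

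**Estimation.** Each summand over $i$ in (3.3) is a $CB$-Lipschitz function of the $2K$ clipped outputs. The last term is $CB$-Lipschitz in $\hat\pi$, because $\hat\pi_k\ge e^{-2B}/K$. Symmetrization and Lemma C.4 give
$$\mathbb E\sup_{q,\tilde q}|\widehat\Phi(q,\tilde q)-\Phi(q,\tilde q)|\le CB^2\sqrt{WL\log W/n}.$$
By Theorem 4.2, $\mathbb E\,\mathrm{dist}(\hat q)^2$ satisfies the same bound with a larger constant.

**Linear probing.** We have $\mathbb E[y\mid\mathbf x]=\sum_j\mathbb E[y\mid J=j]\,q_j^*(\mathbf x)$. So some $\mathbf a\in[-1,1]^K$ has excess squared loss at most $K\,\mathrm{dist}(\hat q)^2$. Given $\hat q$, the empirical loss is a quadratic polynomial in $\mathbf a$ whose $O(K^2)$ coefficients are averages of bounded independent variables. Its expected uniform deviation is therefore at most $C/\sqrt{n_{\rm l}}$. This proves the first claim.

The second claim follows because the excess test error of $\mathrm{sign}(f)$ is at most $\mathbb E|f(\mathbf x)-\mathbb E[y\mid\mathbf x]|$. $\square$

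### A.8 PROOF OF PROPOSITION 4.7

Let $U\subseteq[p]$ be the set of revealed patches. For a distribution $\nu$ of $\mathbf x$, define $D(\nu)=\beta\,\mathbb E_UH_\nu(\mathbf x^U)-H_\nu(\mathbf x)$. The chain rule gives, as in the proof of Shearer's inequality,
$$D(\nu)=\sum_{i=1}^p\mathbb E_U\Big[H_\nu\big(x^{(i)}\mid\mathbf x^{U\cap[i-1]}\big)-H_\nu\big(x^{(i)}\mid\mathbf x^{[i-1]}\big)\Big].$$
Every bracket is nonnegative, and $U\cap[i-1]$ is empty with positive probability. Hence $D(\nu)\ge0$, with equality exactly for product distributions.

As in Lemma 5.1, $\Phi(q)-\Phi(q^*)=\sum_k\pi_kD(\nu_k)$. The minimizers are therefore the decompositions of the law of $\mathbf x$ into at most $K$ product distributions. Group the patches into three nonempty blocks. The true decomposition has $K$ linearly independent factors in each block, and such a three-way tensor decomposition is unique up to order and scaling (Kruskal, 1977). $\square$

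## B PROOF FOR THE SUPERVISED SETTING

*Proof of Theorem 4.6.* Let $n=n_{\rm l}$. The vectors $y_i\mathbf x_i$ are independent of the labels, and given $\mathbf v$ they are i.i.d. $\mathcal N(\mathbf v,\mathbf I)$. Let $Q_i$ be the conditional law of the next such vector given the first $i$, and let $k_i=\mathbb E\,\mathrm{KL}(Q_i\|\mathcal N(\mathbf 0,\mathbf I))$. By exchangeability and convexity, $k_i$ is nondecreasing.

Let $\mathbf v'$ be an independent copy of $\mathbf v$. The chain rule and the chi-square bound on relative entropy give
$$nk_n\le\sum_{i<2n}k_i\le\log\mathbb Ee^{2n\mathbf v^\top\mathbf v'}\le2n^2\mu^4/d.$$
Given the sample, the two class-conditional laws of a test point are $Q_n$ and its reflection. Every classifier thus has error at least $1/2-\mathrm{TV}(Q_n,\mathcal N(\mathbf 0,\mathbf I))$. Pinsker's inequality completes the proof. $\square$

## C AUXILIARY LEMMAS

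**Lemma C.1** (Nelson, 1973; Borell, 1982). Let $\mathbf g,\mathbf g'$ be jointly Gaussian standard vectors with cross-covariance $\sqrt\rho\,\mathbf I$.

- If $1<r\le r'$ and $\rho(r'-1)\le r-1$, then $\|\mathbb E[f(\mathbf g)\mid\mathbf g']\|_{r'}\le\|f\|_r$.
- If $f,h\ge0$ and $\tau=1-\sqrt\rho$, then $\mathbb E[f(\mathbf g)h(\mathbf g')]\ge\|f\|_\tau\|h\|_\tau$. For $f,h\le1$, the right side is at least $(\mathbb Ef\cdot\mathbb Eh)^{1/\tau}$.

**Lemma C.2** (Dolbeault et al., 2022, Corollary 1.2). There is a universal $c>0$ such that every density $\nu$ on $\mathbb R^d$ with finite second moment and finite Fisher information satisfies
$$\mathsf h(\nu)-\mathsf h(\mathcal N(\mathbf 0,\mathbf I))+\frac{\mathcal I(\nu)-d}2\ \ge\ c\inf_{\boldsymbol\theta,a}\int\big(\sqrt\nu-a\sqrt{\varphi_{\boldsymbol\theta}}\big)^2\ \ge\ c\inf_{\boldsymbol\theta}\mathrm{TV}(\nu,\varphi_{\boldsymbol\theta})^2,$$
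where $\varphi_{\boldsymbol\theta}$ is the density of $\mathcal N(\boldsymbol\theta,\mathbf I)$.

The left side is the Gaussian log-Sobolev deficit, and the first inequality is the cited result after rescaling. The second holds because the infimum over $a\in\mathbb R$ equals $1-(\int\sqrt{\nu\varphi_{\boldsymbol\theta}})^2\ge\mathrm{TV}^2$.

**Lemma C.3** (Identifiability). Let $\pi$ be a probability vector on $[K]$, and let
$$\epsilon=\mathrm{TV}\Big(\sum_k\pi_k\mathcal N(\boldsymbol\theta_k,\beta\mathbf I),\ \sum_kw_k\mathcal N(\mathbf v_k,\beta\mathbf I)\Big).$$
If $\epsilon\le c$, then after relabeling, $|\pi-w|+\sum_k|\boldsymbol\theta_k-\mathbf v_k|\le C\epsilon$.

*Proof.* This fact is standard, and we check that its constants are dimension-free. By a translation and rotation, we may place the $\mathbf v_k$ at fixed positions and all the means in $\mathbb R^{2K}$. Adding or deleting the remaining coordinates does not change $\epsilon$.

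If the claim fails, there is a sequence with $\epsilon\to0$ that violates it with $C\to\infty$. Dividing characteristic functions by the Gaussian one shows that the mixing measures converge weakly. They have at most $K$ atoms and the limit has exactly $K$, so the parameters converge after relabeling. The map from parameters to densities is differentiable in $L^1$. Its derivative is injective, because the functions $e^{\rho\mathbf v_k^\top\mathbf x}$ and $x_ie^{\rho\mathbf v_k^\top\mathbf x}$ are linearly independent. The parameter error is therefore $O(\epsilon)$, a contradiction. $\square$

**Lemma C.4** (Bartlett et al., 2019; Maurer, 2016). One output of a ReLU network with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\log W)$. After clipping to $[-B,B]$, its Rademacher complexity on $n$ points is $O(B\sqrt{WL\log W/n})$, by Dudley's entropy bound. The Rademacher complexity of a $\Lambda$-Lipschitz function of several outputs is at most $\sqrt2\Lambda$ times the sum of their Rademacher complexities.
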